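# RETAINED BUT UNREADABLE: DEGREE IN THE MEAN OF PERTURBED EMBEDDINGS, UNDER LEARNING WITH ERRORS

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of categorical messages can retain a node's degree even though readouts with bounded Lipschitz constant cannot extract it. We ask whether any efficient readout can. We study one mean aggregation over a Poisson neighborhood of large expected degree $\lambda$, with any distribution on polynomially many categories. Messages come from an arbitrary bounded embedding table of width $d$ plus a Gaussian perturbation. The readout knows the perturbed table and receives the mean to $\beta$ bits.

The answer depends on the expected number $D$ of distinct categories in the neighborhood, which we assume is at least a power of $\lambda$. For a perturbation of constant size and at least logarithmic precision, we locate two thresholds up to logarithmic factors. Degree is retained exactly when $d\beta$ exceeds $D$. A linear program recovers it when $d$ exceeds $D$. Below that width, every polynomial-size readout recovers a vanishing fraction of the degree information, assuming learning with errors (LWE) with subexponentially small noise and $\beta$ below a fixed power of $D$. In the same regime, bits beyond the first $O(\log\lambda)$ do not help efficient readouts predict any short label. A mean can therefore determine the entire neighborhood while its degree information stays out of reach of polynomial-time learning.

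## 1 Introduction

A message-passing layer with mean aggregation divides by the number of neighbors, and that number is usually regarded as lost. Anonymous (2026) showed otherwise. With a fixed number of one-hot categories, the denominator of the exact mean carries asymptotically all Fisher information about expected degree. They also found that trained readouts miss this information, and proved that readouts with uniformly bounded Lipschitz constants must miss it.

That result leaves open whether the gap is an obstacle to learning or a weakness of smooth functions. In the one-hot model, a short program reads the denominator of $3/5$. A GNN, however, usually embeds a large vocabulary in fewer dimensions before averaging. The vector $(2a_1+a_2+2a_3)/5$ still determines its denominator for generic embeddings $a_b$, but finding it is now an integer relation problem.

In this work, we determine when an efficient readout can recover degree from such a mean. The embedding table is an arbitrary bounded table plus Gaussian noise of size $\sigma$. This covers random initialization, as well as a trained table that is perturbed once and then frozen. The governing quantity is the expected number $D$ of distinct neighbor categories. All results are asymptotic, concern one aggregation over a Poisson neighborhood, and assume that $\sigma^2D$ is at least a power of $\lambda$.

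Our contributions are:

- **A threshold for retention.** For constant $\sigma$ and at least logarithmic precision, the retained fraction of degree information passes from zero to one as $d\beta$ passes $D$, up to logarithmic factors. This is unconditional (Thm. 1(a),(b)).
- **A threshold for efficient recovery.** Width of order $\sigma^{-2}D\log\lambda$ and logarithmic precision suffice for polynomial-time recovery. At width $o(\sigma^2D/\log^2\lambda)$, every efficient readout fails, assuming LWE and precision below a power of $D$ (Thm. 1(c),(d)).
- **A precision ceiling for other tasks.** Under the same hardness and precision assumptions, and at width $o(D/\log\lambda)$, efficient readouts gain nothing from more than about $\log_2(\lambda\sqrt d/\sigma)$ bits. This holds for every label of $o(D)$ bits, even when degree is supplied (Cor. 4).
- **Loss of degree in high dimension.** At width $o(\sigma^2D/\log^2\lambda)$, fresh noise as large as one neighbor's perturbation removes the degree information. This is unconditional (Thm. 5).

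In this model, precision can replace width for retaining degree, but within the range covered by LWE it cannot replace width for recovering it.

## 2 Related Work

**Degree and mean aggregation.** The closest work is Anonymous (2026), from which we take the Poisson model and the measures of retention and recovery. Its categorical results concern one-hot messages in fixed dimension, and its lower bound concerns Lipschitz readouts. Rosenbluth et al. (2023), Schönherr & Lutz (2025) and Sälzer et al. (2026) study what mean-aggregation GNNs can express or count. We study the computational cost of a readout on typical neighborhoods.

**Injectivity, width and precision.** Sum pooling can be injective at very small width (Zaheer et al., 2017; Xu et al., 2019; Amir et al., 2023). Known obstacles involve continuity on a continuous domain (Wagstaff et al., 2019), a fixed readout architecture (Usami et al., 2026), or noise assumed in the aggregation (Bhattacharyya, 2026). Our Thm. 3 gives conditions under which efficient readouts behave as if such noise were present.

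**Lattice-based hardness.** Replacing a random matrix by an indistinguishable lossy one is a standard cryptographic technique (Goldwasser et al., 2010; Alwen et al., 2013), and we use it in App. B. Bruna et al. (2021) hide lattices in Gaussian data. Gupte et al. (2024) derive hardness of sparse regression from lattice problems. At sufficiently high precision, lattice reduction solves integer regression (Gamarnik & Zadik, 2018). Hardness of recovering a count vector does not by itself rule out estimating its total. We rule that out for arbitrary compositions and arbitrary bounded base tables.

**Means at nearby sample sizes.** Axelrod et al. (2022) compare means of $n$ and $n+m$ samples from continuous exponential families, with explicit dimension dependence for product families. Our Thm. 5 needs no product structure and no Gaussian approximation. Its first step, which turns an entropy bound into approximate shift invariance, follows an idea of Kaimanovich & Vershik (1983). The positive parts of Thm. 1 use standard counting and compressed sensing arguments (Candès et al., 2006).

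## 3 Preliminaries and Setup

**Neighborhood model.** There are $K$ categories with positive probabilities $p_b$. Put $\mu_b=\lambda p_b$. The counts $C_b\sim\mathrm{Pois}(\mu_b)$ are independent, and the degree is $N=\sum_bC_b$. The expected number of distinct categories is

$$D=\sum_{b=1}^K(1-e^{-\mu_b})\le\min(K,\lambda).$$

For uniform $p$, we have $D\asymp\min(K,\lambda)$. For a Zipf law $p_b\propto b^{-s}$ with $s>1$ and $K\ge\lambda^{1/s}$, we have $D\asymp\lambda^{1/s}$.

**Embedding and aggregate.** The table is $A=A_0+\sigma G\in\mathbb R^{d\times K}$, with columns $a_b$. The base table $A_0$ is deterministic, and its columns $a_{0,b}$ have Euclidean norm at most $\sqrt d$. The matrix $G$ has independent standard Gaussian entries and is independent of $C$. The aggregate is

$$H=\mathrm{rd}_\beta(AC/N),$$

where $\mathrm{rd}_\beta$ rounds each coordinate to the nearest multiple of $2^{-\beta}$. Division by $N=0$ returns a separate symbol.

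**Standing assumptions.** All parameters may depend on $\lambda\to\infty$. For a fixed $\kappa\ge1$, we assume

$$1\le K,d,\beta\le\lambda^\kappa,\qquad 0<\sigma\le1,\qquad \sigma^2D\ge\lambda^{1/\kappa}.\tag{1}$$

In particular, $\sigma\ge\lambda^{-1/2}$. Implicit constants may depend on $\kappa$.

**Retention and recovery.** The normalized score for $\lambda$ is $z=(N-\lambda)/\sqrt\lambda$. For a readout $f(A,H)$, define

$$\eta=\mathbb E\big[\mathbb E[z\mid A,H]^2\big],\qquad \mathrm{Rec}(f)=1-\mathbb E(z-f)^2\le\eta .$$

The *retention* $\eta$ is the fraction of Fisher information about $\lambda$ that survives aggregation, averaged over $A$. The *recovery* $\mathrm{Rec}(f)$ is the fraction of the variance of the degree that $f$ explains.

**Efficient readouts.** A readout or test is *efficient* if it is computed by randomized Boolean circuits of size polynomial in $\lambda$. The circuits may depend arbitrarily on $\lambda,p,A_0,\sigma$, and they read $A$ to polynomially many bits. This includes any predictor trained and evaluated in polynomial time from $A$ and independent labeled neighborhoods.

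**Learning with errors.** Fix $c\in(0,1)$. In dimension $\ell$, put $\alpha=2^{-\ell^c}$ and $q=2^{\lceil2\ell^c\rceil}$. Let $M\in\mathbb Z_q^{m\times\ell}$ and $s\in\mathbb Z_q^\ell$ be uniform, let $e\sim\mathcal N(0,\alpha^2I_m)$, and let $u$ be uniform on $[0,1)^m$.

***Assumption* LWE($c$).** *For every polynomially bounded $m$, polynomial-size circuits distinguish $(M,\ Ms/q+e\bmod1)$ from $(M,u)$ only with advantage $\ell^{-\omega(1)}$.*

This follows from the worst-case hardness, for quantum circuits, of approximating shortest-vector problems within a factor $2^{\ell^c}\mathrm{poly}(\ell)$ (Regev, 2009; Peikert et al., 2017).

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $Z,Z',\dots$ for fresh standard Gaussian vectors in $\mathbb R^d$. The Hellinger distance $\mathrm{Hel}(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ satisfies $\mathrm{TV}\le\mathrm{Hel}\le\sqrt{\mathrm{KL}}$.

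## 4 Width Determines What Efficient Readouts Recover

Our main result separates three regimes: degree is lost, retained but inaccessible, or efficiently recoverable.

***Theorem* 1.** *Assume (1). There is a constant $c_0$, depending only on $\kappa$, such that the following hold for every sequence of compositions $p$ and base tables $A_0$.*

*(a) **Lost.** If $d\log^2\lambda=o(\sigma^2D)$ and $d\beta=o(D)$, then $\eta\to0$.*

*(b) **Retained.** If $\beta\ge c_0\log\lambda$ and $d\beta\ge c_0D\log\lambda$, then $(A,H)$ determines $C$ with probability tending to one, and $\eta\to1$.*

*(c) **Inaccessible.** Assume LWE($c$). If $d\log^2\lambda=o(\sigma^2D)$ and $\beta=o(D^{c/(1+c)})$, then every efficient readout satisfies*

$$\limsup_{\lambda\to\infty}\mathrm{Rec}(f)\le0 .$$

*Moreover, for fixed $h>0$, every efficient test between expected degrees $\lambda$ and $\lambda+h\sqrt\lambda$ from $(A,H)$ has equal-prior error tending to $1/2$.*

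*(d) **Accessible.** If $\beta\ge c_0\log\lambda$ and $\sigma^2d\ge c_0D\log\lambda$, then a polynomial-time algorithm recovers $C$ with probability tending to one, and an efficient readout has $\mathrm{Rec}(f)\to1$.*

The proof is in App. D. For constant $\sigma$, parts (c) and (d) place the computational threshold at $d=D$ up to logarithmic factors. The composition enters only through $D$, and the choice of base table cannot move the threshold beyond those factors.

Parts (b) and (c) overlap, which gives the gap.

***Corollary* 2.** *Assume (1) with constant $\sigma$. In each case below, $\eta\to1$ while every efficient readout has $\limsup\mathrm{Rec}(f)\le0$.*

1. *LWE($c$) holds for some $c$, $d=\lceil D/\log^3\lambda\rceil$, and $\beta=\lceil\log^5\lambda\rceil$.*
2. *LWE($c$) holds for all $c<1$, $d=\lceil D^\gamma\rceil$ for a fixed $\gamma\in(1/2,1)$, and $\beta=\lceil D^{1-\gamma}\log^2\lambda\rceil$.*

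In the second case, with $\gamma$ near $1/2$, efficient recovery needs almost the square of the width that suffices for retention.

Some perturbation is necessary. Suppose $\sigma=0$ and one row of $A_0$ indicates a set of categories with mass in $[1/3,2/3]$. That coordinate of the mean is a binary proportion. The denominator decoder of Anonymous (2026, App. B) then recovers asymptotically all degree information in polynomial time.

The next two sections give the two steps behind parts (a) and (c).

## 5 Efficient Readouts Do Not Use Low-Order Bits

The perturbation $\sigma G$ is drawn once and shown to the readout, so it does not act as observation noise. Nevertheless, an efficient readout cannot tell whether fresh noise of the same size has been added to the sum.

Let $T$ be a *label* generated from $C$ and from randomness independent of $G$. For any function $s:\mathbb N\to[0,\sigma]$, put

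$$H^+=\mathrm{rd}_\beta\big((AC+s(N)Z)/N\big).$$

***Theorem* 3.** *Assume (1) and $d\log\lambda=o(D)$, and let $T$ have $o(D)$ bits. For tests $\phi$ with values in $[-1,1]$,*

$$\mathbb E\,\phi(A,T,N,H)-\mathbb E\,\phi(A,T,N,H^+)\to0$$

*in each of the following cases:*

*(i) $d\beta=o(D)$, and $\phi$ is any measurable test;*

*(ii) LWE($c$) holds, $\beta=o(D^{c/(1+c)})$, and $\phi$ is efficient.*

For case (ii), we overwrite the low-order digits of the table with LWE samples. The sum then carries only $o(D)$ bits about the counts, so changing one typical count goes unnoticed. We convert that change into the addition of a fresh Gaussian vector. Apps. A and B give the proof.

***Corollary* 4.** *Under the assumptions of Thm. 3(ii), let $\beta_0\le\beta$ satisfy $\beta_0-\log_2(\lambda\sqrt d/\sigma)\to\infty$. Fix an efficiently computable loss with values in $[0,1]$. For every efficient predictor of $T$ from $A$ and the $\beta$-bit mean, some efficient predictor from $A$ and the $\beta_0$-bit mean has the same risk up to $o(1)$. This also holds if both predictors receive $N$.*

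In the regimes of Cor. 2, the discarded bits make the aggregate determine the whole neighborhood. They still have no asymptotic value for efficiently predicting any such label.

## 6 A Small Amount of Noise Removes Degree

Thm. 3 lets us add noise of size $\sigma/N$ to each coordinate of the mean. We next show that this removes degree information for all readouts.

***Theorem* 5.** *Assume (1) and $d\log^2\lambda=o(\sigma^2D)$. Put $Y=AC+\sigma Z$. For fixed $h>0$, the total variation distance between the laws of $(A,Y/N)$ at expected degrees $\lambda$ and $\lambda+h\sqrt\lambda$ tends to zero.*

The added noise alone can be much smaller than the spacing of a lattice built into $A_0$. The proof therefore obtains most of its smoothing from the messages. We split the vocabulary into two blocks and show that each block's sum is close in law to a band-limited density. Each block then hides small changes in the other.

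The outcome is that multiplying the expected degree by $t=1+h/\sqrt\lambda$ is indistinguishable from multiplying both the sum and a smoothed count by $t$. Their ratio is unchanged by that operation. App. C gives the proof.

## 7 Conclusion

For perturbed embedding tables, neighborhood diversity sets two different requirements. With constant $\sigma$ and up to logarithmic factors, retaining degree takes $D$ bits in total. Recovering it efficiently takes $D$ coordinates, under LWE and within the stated precision range. Between these thresholds, no choice of architecture or polynomial-time training procedure for the readout closes the gap.

**Limitations.** The hardness results are conditional, and the thresholds match only up to logarithmic factors and powers of $\sigma$. The proved gap requires superlogarithmic precision, so it makes no claim about a particular floating-point format. We treat one aggregation whose table is frozen after the perturbation. Further training of the table, later message-passing layers, and unbounded precomputation on the realized table are not covered.

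---

**Appendix overview.** App. A relates changing one count to adding Gaussian noise. App. B uses this to prove Thm. 3 and Cor. 4. App. C proves Thm. 5, and App. D completes Thm. 1 and Cor. 2.

## A Resampling One Count

An observation with little information about the counts barely changes when one typical count is resampled. We first quantify this, and then use the Gaussian part of that category's column to turn the resampling into noise. Both lemmas hold for any set of categories and any intensities, with $D$ defined accordingly.

Let $\pi_b$ be the mass function of $C_b$. Independently of everything else, draw a category $b$ with probability $(1-e^{-\mu_b})/D$. Draw $i\sim\pi_b$, and draw $i'$ from $\pi_b$ conditioned on $i'\ne i$.

Let $\Xi$ be independent of $C$, and let $W$ be an observation generated from $(\Xi,C)$. Write $\mathsf P$ for the law of $(b,i,i',\Xi,W)$ when $C_b$ is set to $i$ before $W$ is generated. Write $\mathsf P'$ for its law when $C_b$ is set to $i'$.

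***Lemma* 6.** $\mathrm{Hel}(\mathsf P,\mathsf P')\le3\sqrt{I(C;W\mid\Xi)/D}$.

*Proof.* Let $Q$ be the law of $(\Xi,W)$, and let $Q_{b,k}$ be its law given $C_b=k$. Since the counts are independent,

$$\sum_{b,k}\pi_b(k)\,\mathrm{KL}(Q_{b,k}\|Q)=\sum_bI(C_b;\Xi,W)\le I(C;W\mid\Xi).$$

The largest atom of $\pi_b$ is $e^{-\mu_b}$ if $\mu_b\le1$. Otherwise it is at most $e^{-1}$, because convolution cannot increase the largest atom. Hence $1-e^{-\mu_b}\le2(1-\max\pi_b)$.

It follows that each of the pairs $(b,i)$ and $(b,i')$ takes the value $(b,k)$ with probability at most $2\pi_b(k)/D$. Both $\mathsf P$ and $\mathsf P'$ therefore have divergence at most $2I(C;W\mid\Xi)/D$ from $\mathrm{Law}(b,i,i')\otimes Q$. The triangle inequality for $\mathrm{Hel}$ finishes the proof. □

***Lemma* 7.** *Take $\Xi=A$ and $W=(T,Y)$, where $Y=AC+\tau Z$ and $T$ is generated from $C$ independently of $(G,Z)$. Let $e=s(T)Z'$ with $0\le s(T)\le\sigma$. There are randomized maps $\mathcal R_0,\mathcal R_1$ such that*

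$$\mathcal R_0\mathsf P=\mathrm{Law}(A,T,e,Y),\qquad \mathcal R_1\mathsf P=\mathrm{Law}(A,T,e,Y+e),\qquad \mathcal R_0\mathsf P'=\mathcal R_1\mathsf P'.$$

*The maps are efficient whenever $s$ is.*

*Proof.* On input $(b,i,i',A,T,Y)$, put $j=i-i'\ne0$, $a=a_b$, and $\rho=1-s(T)^2/(2j^2\sigma^2)\in[1/2,1]$. Draw

$$a'=a_{0,b}+\rho(a-a_{0,b})+\sigma\sqrt{1-\rho^2}\,Z''.$$

Given $(b,i,i')$, the counts, $T$, $Z$ and the other columns, the pair $(a,a')$ is exchangeable and $j(a-a')\sim\mathcal N(0,s(T)^2I)$.

Draw a fresh column $a^*\sim\mathcal N(a_{0,b},\sigma^2I)$, and let $A^*$ be $A$ with column $b$ replaced by $a^*$. The maps output

$$\mathcal R_0:\ \big(A^*,\,T,\ j(a'-a),\ Y-i'a-ja+ia^*\big),$$

$$\mathcal R_1:\ \big(A^*,\,T,\ j(a-a'),\ Y-i'a-ja'+ia^*\big).$$

Write $Y_-=\sum_{k\ne b}C_ka_k+\tau Z$. Under $\mathsf P$, the last entries are $Y_-+ia^*$ and $Y_-+ia^*+j(a-a')$. Since $i\sim\pi_b$, this proves the first two identities.

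Under $\mathsf P'$, the last entries are $Y_--ja+ia^*$ and $Y_--ja'+ia^*$. Exchanging $a$ and $a'$ turns one full output into the other. □

We will also use the Gaussian channel bound. If $X\in\mathbb R^d$ is a function of $(\Xi,C)$, then

$$I(C;X+\tau Z\mid\Xi)\le\frac d2\log\Big(1+\frac{\mathbb E|X|^2}{d\tau^2}\Big).\tag{2}$$

## B Proofs for the Low-Order Bits

We first add noise too small to affect rounding. Lemma 7 then reduces the theorem to detecting one resampled count. In case (i), the observation has too little information for this. In case (ii), it has too little after an undetectable change of table.

We describe the reductions in real arithmetic. Every continuous variable that a circuit truncates has density at most $2^{\mathrm{poly}(\lambda)}$ and a polynomially bounded first moment. Carrying polynomially many extra bits therefore reproduces the exact output except with probability $o(1)$. All counts are polynomially bounded with probability $1-o(1)$, so functions of $N$ can be tabulated in the circuit.

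*Proof of Theorem 3.* Put $\tau=\sigma2^{-\beta}/(d\lambda)$. Given $C\ne0$, each coordinate of $AC/N$ is Gaussian with standard deviation at least $\sigma/N$. By unimodality, the sum of its density over any grid of spacing $2^{-\beta}$ is at most $2^\beta+N/\sigma$. Adding independent $\mathcal N(0,\tau^2I)$ noise to the numerator thus changes $H$ with probability at most

$$d\tau(2^\beta+1/\sigma)\le2/\lambda .$$

The same bound holds for $H^+$.

Apply Lemma 7 with $(T,N)$ in place of $T$. The expectations to be compared are, up to $o(1)$, those of a single test under $\mathcal R_0\mathsf P$ and $\mathcal R_1\mathsf P$. Since $\mathcal R_0\mathsf P'=\mathcal R_1\mathsf P'$, it suffices to show that the allowed tests distinguish $\mathsf P$ from $\mathsf P'$ with advantage $o(1)$.

**Case (i).** The entropy of $(T,N)$ is $o(D)$, and $\mathbb E|AC|^2\le2d\,\mathbb EN^2$. By (2),

$$I(C;T,N,AC+\tau Z\mid A)\le o(D)+O\big(d(\beta+\log\lambda)\big)=o(D).$$

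Lemma 6 gives the claim.

**Case (ii).** Choose

$$\ell=\big\lceil\max\{D^{1/3},\ (\log_2(1/\tau))^{1/c}\}\big\rceil .$$

Then $\alpha\le\tau$ and $\ell\log q=O(\ell^{1+c})=o(D)$. Also, $\ell$ and $\lambda$ are polynomially related.

Put $\varepsilon=\sigma/(dK\lambda)$. For $U\in[0,1)^{d\times K}$ independent of $A$, define entrywise

$$A(U)=\varepsilon\big(\lfloor A/\varepsilon\rfloor+U\big).$$

If $U$ is uniform, the density of each entry is its original Gaussian density averaged over cells of length $\varepsilon$. Hence $\mathrm{TV}(A(U),A)\le dK\varepsilon/\sigma=1/\lambda$.

Now let $\widetilde A=A(\widetilde U)$, where $\widetilde U=MS/q+E\bmod1$. Here $M\in\mathbb Z_q^{d\times\ell}$ and $S\in\mathbb Z_q^{\ell\times K}$ are uniform, and $E$ has independent $\mathcal N(0,\alpha^2)$ entries. A hybrid argument over the $K$ columns and LWE($c$) show that efficient tests distinguish $\widetilde A$ from $A$ with advantage $o(1)$.

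Define $\widetilde{\mathsf P},\widetilde{\mathsf P}'$ by using $\widetilde A$ in place of $A$. The variables $(b,i,i',C,T)$ are independent of the table, so a distinguishing circuit may fix their best values. Thus efficient tests distinguish $\mathsf P$ from $\widetilde{\mathsf P}$, and $\mathsf P'$ from $\widetilde{\mathsf P}'$, with advantage $o(1)$.

It remains to compare $\widetilde{\mathsf P}$ with $\widetilde{\mathsf P}'$. Take $\Xi=(\widetilde A,M,E)$ and write $\widetilde A=V+\varepsilon E$. Every column of $V$ lies in the group

$$\Lambda=\varepsilon\big(\mathbb Z^d+q^{-1}M\mathbb Z^\ell\big),$$

so $VC\in\Lambda$. This vector is determined by its coset modulo $\varepsilon\mathbb Z^d$ and by $\lfloor VC/\varepsilon\rfloor$. There are at most $q^\ell$ cosets. The $d$ integer coordinates have polynomially bounded first moments, so each has entropy $O(\log\lambda)$. The entropy of $VC$ given $\Xi$ is therefore at most $\ell\log q+O(d\log\lambda)$.

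Since $\alpha\le\tau$, (2) gives $I(C;\varepsilon EC+\tau Z\mid\Xi)=O(d\log\lambda)$. Altogether,

$$I(C;T,N,\widetilde AC+\tau Z\mid\Xi)=o(D).$$

Lemma 6 yields $\mathrm{TV}(\widetilde{\mathsf P},\widetilde{\mathsf P}')\to0$. □

*Proof of Corollary 4.* Given the $\beta_0$-bit mean $H_0$, run the original predictor on $\mathrm{rd}_\beta(H_0+\sigma Z/(2\lambda))$. Conditional on $(A,C,T)$, replacing $H_0$ by $AC/N$ shifts the Gaussian by at most $\sqrt d\,2^{-\beta_0}$. This costs $O(\lambda\sqrt d\,2^{-\beta_0}/\sigma)=o(1)$ in total variation.

When $1\le N\le2\lambda$, the result is $H^+$ with $s(N)=\sigma\min\{1,N/(2\lambda)\}$. Apply Thm. 3 with $\phi$ equal to the predictor's loss. □

## C Proof of Degree Loss under Small Noise

We append a smoothed count to the sum and split the categories into two blocks. Section C.1 shows that each block is smooth in directions independent of its own perturbation. Section C.2 uses this to change the intensity, rescale the sum, and finally remove the smoothing of the count.

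Put $n=\lceil\log\lambda\rceil$ and $\theta=1/(200\sqrt n)$. We may assume $d\ge n$. Indeed, appending rows with zero base entries only enlarges the observation, and (1) preserves the hypothesis.

Partition the categories into $J_1,J_2$, each contributing at least $D/3$ to $D$. Fix a real Schwartz function $\omega_0$ on $\mathbb R$ with unit $L^2$ norm and Fourier transform supported in $[-1,1]$. Put $\omega(y)=\theta^{1/4}\omega_0(\sqrt\theta\,y)$, and let $\zeta_1,\zeta_2$ be independent with density $\omega^2$. Scaling, Leibniz's rule and Plancherel's identity give

$$\mathbb E|\zeta_j|=O(\theta^{-1/2}),\qquad\|(\omega^2)^{(k)}\|_1\le(2\sqrt\theta)^k.\tag{3}$$

Write $\hat a_b=(a_b,1)$. For $t\in[1,2]$ and independent counts $C_b\sim\mathrm{Pois}(t\mu_b)$, define

$$X_j^t=\sum_{b\in J_j}C_b\hat a_b+\Big(\tfrac\sigma2(Z_j+Z_j'),\ \zeta_j\Big),\qquad \bar X_j^t=X_j^t-t\sum_{b\in J_j}\mu_b\hat a_b .$$

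Then $X^t=X_1^t+X_2^t$ has the law of $(Y,N+\zeta)$ at expected degree $t\lambda$, where $\zeta=\zeta_1+\zeta_2$. *Block $j$* means the columns, counts and noise variables in $X_j^t$. Let $N_j$ be its total count.

### C.1 Each Block Is Nearly Band-Limited

For $x=(u,y)\in\mathbb R^d\times\mathbb R$, let $\partial_x$ be the directional derivative, and put

$$\nu_k(x)=\max\big\{12\theta\sqrt{k/d}\,|u|,\ 4\sqrt\theta\,|y|\big\}.$$

***Lemma* 8.** *Fix $j$ and $t\in[1,2]$. There are a variable $T_j$ and a smooth random density $\Phi$ on $\mathbb R^{d+1}$ with the following properties. The variable $T_j$ is a function of the counts and noise of block $j$, and it includes $N_j$. The density $\Phi$ is determined by $T_j$ and the columns of block $j$.*

*(a) The expected total variation distance between $\Phi$ and the law of $X_j^t$ given $(A,T_j)$ is $o(1)$, uniformly in $t$.*

*(b) Let $w_b\ge0$ be finitely many constants. Let the vectors $x_b$ be functions of $T_j$ and of variables independent of block $j$. For every $k\ge1$,*

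$$\mathbb E\int\Big(\sum_bw_b(\partial_{x_b}^k\Phi)^2\Big)^{1/2}\le\Big(\sum_bw_b\,\mathbb E\,\nu_k(x_b)^{2k}\Big)^{1/2}.$$

*Proof.* Restrict $A_0,G,C$ to $J_j$. Put

$$T_j=\big(N_j,\ A_0C+\tfrac\sigma2Z_j'\big),\qquad V=\sigma GC+\tfrac\sigma2Z_j .$$

The vector $X_j^t$ is a translate of $(V,\zeta_j)$ by a function of $T_j$. Let $\psi^2$, with $\psi\ge0$, be the density of $V$ given $(G,T_j)$.

**Part (a).** By (2), $I(C;T_j,V\mid G)=O(d\log\lambda)$. Apply Lemmas 6 and 7 with base table zero and $s=\sigma$. Data processing and the triangle inequality give

$$\mathbb E\|\psi(\cdot-\sigma Z)-\psi\|_2^2=O(d\log\lambda/D).$$

With the unitary Fourier transform, the left side equals

$$\mathbb E\int2\big(1-e^{-\sigma^2|\xi|^2/2}\big)|\hat\psi(\xi)|^2\,d\xi .$$

The weight is at least $\sigma^2\theta^2/2$ when $|\xi|>\theta$. Hence

$$\mathbb E\int_{|\xi|>\theta}|\hat\psi|^2=O\Big(\frac{d\log^2\lambda}{\sigma^2D}\Big)=o(1).$$

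Project $\psi$ onto frequencies $|\xi|\le\theta$, and normalize the result to obtain $\psi_\theta$. The projection is real. It is nonzero because $\psi>0$ has positive inner product with a nonnegative band-limited function. Moreover, $\|\psi_\theta-\psi\|_2^2\le2\int_{|\xi|>\theta}|\hat\psi|^2$.

Put $F=\psi_\theta^2$, and let $\Phi$ be the appropriate translate of $F\otimes\omega^2$. This proves (a).

**Part (b).** Translation does not affect the integral. Fix $F$, and let $g$ be a standard Gaussian vector. For $0\le i\le k$, Plancherel's identity gives

$$\mathbb E_g\|\partial_g^i\psi_\theta\|_2^2\le(2i-1)!!\,\theta^{2i}\le(k\theta^2)^i.$$

Leibniz's rule and Cauchy–Schwarz then give $\mathbb E_g\|\partial_g^mF\|_1\le(2\theta\sqrt k)^m$ for $m\le k$.

A polynomial $P$ of degree $m$ in Gaussian variables satisfies $\|P\|_4\le3^{m/2}\|P\|_2$ (hypercontractivity; Janson, 1997, Ch. 5). By Hölder's inequality, $\|P\|_2\le3^m\|P\|_1$. Apply this to $g\mapsto\partial_g^mF(v)$ at each $v$. Writing $\Gamma_m(v)=(\mathbb E_g(\partial_g^mF(v))^2)^{1/2}$, we obtain

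$$\int\Gamma_m\le(6\theta\sqrt k)^m\qquad(0\le m\le k).\tag{4}$$

Let $O$ be an independent Haar orthogonal matrix, acting on the first $d$ coordinates. By homogeneity and $\mathbb E|g|^{2m}\ge d^m$,

$$\big(\mathbb E_O(\partial_{Ou}^mF(v))^2\big)^{1/2}\le(|u|/\sqrt d)^m\,\Gamma_m(v).$$

Expanding the derivative of the product and using Minkowski's inequality gives the pointwise bound

$$\big(\mathbb E_O(\partial_{Ox}^k(F\otimes\omega^2))^2\big)^{1/2}\le\nu_k(x)^k\,\Gamma,\qquad 
\Gamma=\sum_{m=0}^k\binom km\frac{\Gamma_m\otimes|(\omega^2)^{(k-m)}|}{(12\theta\sqrt k)^m(4\sqrt\theta)^{k-m}}.\tag{5}$$

The function $\Gamma$ does not depend on $x$. By (3) and (4), $\int\Gamma\le1$.

Finally, $G$ is independent of $(T_j,(x_b))$, and $O^\top G$ has the same law as $G$. Replacing $G$ by $O^\top G$ replaces $F(v)$ by $F(Ov)$. After a change of variables, the expectation in (b) is therefore unchanged when every $x_b$ is replaced by $Ox_b$. Move $\mathbb E_O$ under the square root by Jensen's inequality, apply (5), integrate, and apply Jensen's inequality once more. □

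We record one consequence. Let $x$ be a vector allowed in (b). Since $\|\Phi(\cdot-x)-\Phi\|_1\le\|\partial_x\Phi\|_1$, adding $x$ to $X_j^t$ costs at most

$$\mathbb E\,\nu_1(x)+o(1)\tag{6}$$

in total variation. This holds jointly with $A$, $T_j$, and the variables independent of block $j$.

### C.2 Changing the Intensity Only Rescales the Sum

*Proof of Theorem 5.* Let $t_*=1+h/\sqrt\lambda$, which is at most 2 for large $\lambda$. Write $U\approx U'$ if the laws of $(A,U)$ and $(A,U')$ are within $o(1)$ in total variation.

**Step 1: the centered sum does not depend on the intensity.** We show that, for $t'\in\{1,t_*\}$,

$$\bar X_1^{t_*}+\bar X_2^{t'}\approx\bar X_1^1+\bar X_2^{t'}.\tag{7}$$

Condition on $(A,T_2)$. By Lemma 8(a), we may replace the law of $X_2^{t'}$ by $\Phi$ on both sides. Take a test $|\phi|\le1$, and absorb the centering of block 2 into it. Put

$$\Psi(x)=\int\phi(x+v)\Phi(v)\,dv,\qquad m(t)=\mathbb E\,\Psi(\bar X_1^t),$$

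where the expectation is over the counts and noise of block 1. All derivatives of $\Phi$ are integrable, so all derivatives of $\Psi$ are bounded.

Write $\partial_b=\partial_{\hat a_b}$ and $\Delta_b\Psi(x)=\Psi(x+\hat a_b)-\Psi(x)$. In this step, sums range over $b\in J_1$. Differentiating the Poisson laws and the centering gives

$$m'(t)=\sum_b\mu_b\,\mathbb E\big[(\Delta_b-\partial_b)\Psi(\bar X_1^t)\big].$$

Apply the Euler–Maclaurin formula to $s\mapsto\partial_b\Psi(x+s\hat a_b)$ on $[0,1]$. With Bernoulli numbers $B_k$ and $B_1=-1/2$, it gives

$$(\partial_b-\Delta_b)\Psi=\sum_{k=1}^{n-1}\frac{B_k}{k!}\,\Delta_b\partial_b^k\Psi+r_b,\qquad\|r_b\|_\infty\le\|\partial_b^n\Psi\|_\infty\le\|\partial_b^n\Phi\|_1 .$$

Here we used the bound $|B_k(s)|\le k!$ for Bernoulli polynomials on $[0,1]$.

Each main term contains a difference $\Delta_b$, which we transfer to the count $C_b$. For bounded $\Theta$, the Poisson identity reads

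$$t\mu_b\,\mathbb E\,\Delta_b\Theta(\bar X_1^t)=\mathbb E\big[(C_b-t\mu_b)\Theta(\bar X_1^t)\big].$$

The centered counts are uncorrelated and have variances $t\mu_b$. Therefore

$$\Big|\sum_b\mu_b\,\mathbb E\,\Delta_b\partial_b^k\Psi(\bar X_1^t)\Big|\le\frac1t\,\mathbb E\int\Big|\sum_b(C_b-t\mu_b)\,\partial_b^k\Phi\Big|\le\int\Big(\sum_b\mu_b(\partial_b^k\Phi)^2\Big)^{1/2}.$$

Uniformly in $\phi$ and $t\in[1,2]$, we conclude that

$$|m'(t)|\le\sum_{k=1}^{n-1}\int\Big(\sum_b\mu_b(\partial_b^k\Phi)^2\Big)^{1/2}+\sum_b\mu_b\|\partial_b^n\Phi\|_1.\tag{8}$$

We now average over $(A,T_2)$. For $k\le n\le d$, we have $\mathbb E|Z|^{2k}\le(3d)^k$, so $(\mathbb E|a_b|^{2k})^{1/(2k)}\le3\sqrt d$. For large $\lambda$, this gives

$$\big(\mathbb E\,\nu_k(\hat a_b)^{2k}\big)^{1/(2k)}\le\delta_k:=36\theta\sqrt k+4\sqrt\theta\le e^{-1}.$$

The vectors $\hat a_b$ with $b\in J_1$ are independent of block 2. By Lemma 8(b), the right side of (8) has expectation at most

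$$\sqrt\lambda\sum_{k=1}^{n-1}\delta_k^k+\lambda\delta_n^n\le\sqrt\lambda\sum_{k=1}^{n-1}\delta_ke^{-(k-1)}+1=O(\sqrt{\lambda\theta})+1 .$$

Integrating over $t\in[1,t_*]$ gives $O(\sqrt\theta)+h/\sqrt\lambda=o(1)$, which proves (7). Exchanging the blocks and combining the two comparisons yields

$$\bar X_1^{t_*}+\bar X_2^{t_*}\approx\bar X_1^1+\bar X_2^1.\tag{9}$$

**Step 2: the centered sum is insensitive to dilation.** The first $d$ coordinates of $\bar X_j^1$ have expected norm $O(\sqrt{d\lambda})$. Its last coordinate has expected absolute value $O(\sqrt\lambda)$. Thus

$$\mathbb E\,\nu_1\big((t_*^{\pm1}-1)\bar X_j^1\big)=O(\sqrt\theta).$$

Apply (6) first to block 2 and then to block 1:

$$\bar X_1^1+\bar X_2^1\ \approx\ t_*\bar X_1^1+\bar X_2^1=t_*\big(\bar X_1^1+t_*^{-1}\bar X_2^1\big)\ \approx\ t_*\big(\bar X_1^1+\bar X_2^1\big).$$

Combine this with (9), and add $t_*\sum_{b=1}^K\mu_b\hat a_b$ to both sides. We obtain $X^{t_*}\approx t_*X^1$.

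Dividing the first $d$ coordinates by the last cancels $t_*$. Hence the laws of $(A,Y/(N+\zeta))$ at expected degrees $\lambda$ and $t_*\lambda$ are within $o(1)$.

**Step 3: removing $\zeta$.** Work at expected degree $\lambda$. Since $\zeta$ is independent of $(A,N,Y)$, we may replace it by a copy independent of both blocks. Write $Y=Y_1+Y_2$, where $Y_j$ consists of the first $d$ coordinates of $X_j^1$.

The event $\{N\ge\lambda/2,\ |\zeta|\le\lambda/4\}$ has probability $1-o(1)$. Put $\rho=N/(N+\zeta)$ on this event, and $\rho=1$ elsewhere. Then $|\rho^{\pm1}-1|\le4|\zeta|/\lambda$. Since $\mathbb E|Y_j|=O(\lambda\sqrt d)$, (3) gives

$$\mathbb E\,\nu_1\big((\rho^{\pm1}-1)Y_j,\ 0\big)=O(\theta\,\mathbb E|\zeta|)=O(\sqrt\theta).$$

This shift depends on the other block only through that block's total count, so (6) applies. As in Step 2,

$$(N,Y_1+Y_2)\approx(N,\rho Y_1+Y_2)\approx(N,\rho Y).$$

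Consequently, $(N,Y/N)\approx(N,Y/(N+\zeta))$.

The likelihood ratio between the two expected degrees is

$$L_h=t_*^N\,e^{-(t_*-1)\lambda},\qquad\mathbb EL_h^2=e^{h^2}.\tag{10}$$

It depends only on $N$. By Cauchy–Schwarz, the last comparison therefore also holds at expected degree $t_*\lambda$. Together with Step 2, this proves the theorem. □

## D Proof of the Thresholds

The negative results combine Thms. 3 and 5. The positive results recover the exact proportions and then read off their common denominator.

*Proof of Theorem 1(a),(c).* Call a function *admissible* if it is measurable in part (a), or efficient in part (c). Let $\phi(A,H)$ be admissible with values in $[-1,1]$, and take $s=\sigma$ in the definition of $H^+$. Thm. 5 gives

$$\mathbb E[(L_h-1)\phi(A,H^+)]\to0 .$$

For a constant $r\ge1$, apply Thm. 3 to the test $(\min(L_h,r)-1)\phi/r$. By (10), truncating $L_h$ changes each unnormalized expectation by at most $e^{h^2}/r$. Letting $\lambda\to\infty$ and then $r\to\infty$ gives

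$$\mathbb E[(L_h-1)\phi(A,H)]\to0.\tag{11}$$

This is the testing claim in (c).

Since $\mathbb E[L_hz]=h$, for $h\le1$ we have

$$\mathbb E(L_h-1-hz)^2=e^{h^2}-1-h^2\le h^4 .$$

Thus (11) implies $\limsup|\mathbb E[z\phi]|\le h$. As $h$ is arbitrary, $\mathbb E[z\phi]\to0$.

Now let $f$ be an admissible readout, and let $f_r$ be $f$ clipped to $[-r,r]$. Clipping cannot increase the error when $|z|\le r$. Since $\mathbb Ez^4=O(1)$,

$$\mathbb E(z-f)^2\ge\mathbb E(z-f_r)^2-4\,\mathbb E[z^2;|z|>r]\ge1-2\,\mathbb E[zf_r]-O(r^{-2}).$$

For fixed $r$, we have $\mathbb E[zf_r]\to0$. Hence $\limsup\mathrm{Rec}(f)\le0$, which proves (c). For (a), take $f=\mathbb E[z\mid A,H]$, whose recovery equals $\eta$. □

*Proof of Theorem 1(b),(d).* Let $\mathcal C$ be the set of count vectors with at most $2D$ nonzero entries, total in $[1,2\lambda]$, and greatest common divisor one. We first show that $\Pr(C\in\mathcal C)\to1$.

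The first two conditions follow from Chebyshev's inequality. For the third, fix an integer $m\ge2$. If $\mu_b\le1$, then $\Pr(C_b=1)\ge\mu_b/e$. If $\mu_b>1$, unimodality gives $\Pr(m\text{ divides }C_b)\le1/m+1/e$. In both cases,

$$\Pr(m\text{ divides }C_b)\le1-(1-e^{-\mu_b})/8 .$$

Some $m\in[2,2\lambda]$ therefore divides all counts with probability at most $2\lambda e^{-D/8}\to0$.

For $C\in\mathcal C$, the least common denominator of $R=C/N$ is $N$, so it suffices to recover $R$. Given a decoder $\widehat N$ that succeeds with probability tending to one, clip $(\widehat N-\lambda)/\sqrt\lambda$ at a sufficiently slowly growing level. The resulting readout has recovery tending to one.

**Part (b).** Distinct members of $\mathcal C$ have proportion vectors at distance at least $1/(4\lambda^2)$. The rows of $G$ are independent. For large enough $c_0$, two such members therefore have the same rounded mean with probability at most

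$$(4\lambda^22^{-\beta}/\sigma)^d\le2^{-d\beta/2}.$$

Also, $|\mathcal C|\le(2\lambda K+1)^{2D}$. Condition on $C$ and take a union bound. For large enough $c_0$, no other member of $\mathcal C$ produces $H$, with probability tending to one.

**Part (d).** Let $\mathcal V=\{v\in\mathbb R^K:|v|=1,\ \|v\|_1\le\sqrt{8D}\}$. We use Gordon's comparison in the form given by Thrampoulidis et al. (2015). For compact sets of unit vectors $u,v$, a continuous function $\chi$, and any real $x$,

$$\Pr\Big(\min_v\max_u\{u^\top Gv+\chi(u,v)\}<x\Big)\le2\Pr\Big(\min_v\max_u\{g^\top u+g'^\top v+\chi(u,v)\}\le x\Big),$$

where $g,g'$ are independent standard Gaussian vectors. Take $v\in\mathcal V$, $u$ on the unit sphere, and $\chi=u^\top A_0v/\sigma$.

With probability tending to one,

$$|g|\ge\sqrt d/2,\qquad\max_b|g^\top a_{0,b}|=O(\sqrt{d\log\lambda}),\qquad\|g'\|_\infty=O(\sqrt{\log\lambda}).$$

Choosing $u=g/|g|$ then bounds the min–max on the right from below by $\sqrt d/2-O(\sqrt{D\log\lambda}/\sigma)$. For large enough $c_0$, this exceeds $\sqrt d/4$. Thus, with probability tending to one,

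$$|Av|\ge\sigma\sqrt d/4\qquad\text{for all }v\in\mathcal V.\tag{12}$$

Let $A'$ approximate $A$ entrywise within $2^{-\beta-1}$. Use linear programming to find a probability vector $x$ with $\|A'x-H\|_\infty\le2^{-\beta}$. The vector $R$ is feasible.

Put $v=x-R$. Its entries sum to zero, and its negative entries lie in the support of $R$. Hence $\|v\|_1\le2\sqrt{2D}\,|v|$. Also, $|Av|\le\sqrt d\,2^{2-\beta}$. By (12),

$$|v|\le2^{4-\beta}/\sigma<1/(8\lambda^2)$$

for large enough $c_0$. Rounding each coordinate of $x$ to the nearest fraction with denominator at most $2\lambda$ returns $R$. Every step takes polynomial time. □

*Proof of Corollary 2.* By (1), $D$ is at least a power of $\lambda$. In both cases, $\beta/\log\lambda\to\infty$, $d\beta\ge D\log^2\lambda$, and $d\log^2\lambda=o(D)$. In the first case, $\beta=o(D^{c/(1+c)})$ for every $c$. In the second, choose $c<1$ with $c/(1+c)>1-\gamma$. Parts (b) and (c) of Thm. 1 then both apply. □
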